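\documentclass[a4paper,11pt]{scrartcl}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pol}{pol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left\vert #1\right\vert}

\title{Temporal disaggregation of the multivariate GARCH(1,1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a stationary multivariate GARCH(1,1) is observed only through its sums over $m$ consecutive periods. The weak GARCH coefficients of the sums need not determine the underlying model. We prove that the law of the sums determines $m$, all the coefficients and the innovation law. This holds among models with strictly positive coefficient maps, under a rank condition, when the innovations are Gaussian or a normal scale mixture with an atom at its smallest scale. No moment of the returns is required. The same statement for skip-sampled data is false.

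We also give a closed-form estimator of the high-frequency coefficients and of $m$, given an upper bound on $m$. It applies to almost every VEC and almost every BEKK parameter, with spherical innovations of at least Gaussian kurtosis. It is consistent under mixing and finite fourth moments, and asymptotically normal under geometric mixing and moments of order above eight.
\end{abstract}

\section{Introduction}
Returns are often recorded less frequently than their volatility moves. \citet{DN} showed that temporal aggregation turns a scalar GARCH into a weak GARCH, that is, a model for linear projections of the squared returns. \citet{H2} extended this to the multivariate case. \citet{SP}, building on \citet{LK}, solved Hafner's equations and obtained the low-frequency coefficients as explicit functions of the high-frequency ones.

This paper is about the inverse problem: can the high-frequency model be recovered from low-frequency returns alone? In the scalar case with known $m$, one can invert the formulas of \citet{DN}, since the persistence is the positive $m$-th root of the aggregated persistence. A matrix has many $m$-th roots, and we show that two different Gaussian models can have exactly the same aggregated coefficients. This is a form of the aliasing problem of \citet{Ph} and \citet{HS}.

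Our main result is that, for sums of returns, the ambiguity disappears once the whole law is used. Consider models in the interior of the usual positivity domain, driven by Gaussian innovations or by normal scale mixtures with an atom at the smallest scale. Every such model that satisfies a rank condition is determined by the law of its aggregated returns, together with $m$ and the innovation law. The returns may have infinite variance, in which case there is no weak GARCH representation at all. The proof shows that the characteristic function of the observations, at large arguments, reveals the \emph{high-frequency} likelihood along certain hidden paths.

Our second result is a closed-form estimator. Each matrix root gives one candidate model through the eigenvalue procedure of \citet{SP}. For spherical innovations and almost every VEC or BEKK parameter, an identity between two quartic forms rejects all the false candidates. Under moment and mixing conditions, the resulting estimator is asymptotically normal.

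Earlier work on aggregated volatility models, including \citet{MR} and \citet{HR}, concentrates on the form and the estimation of the low-frequency model. \citet{RS} study moment estimation of a continuous-time multivariate GARCH from discrete returns. Identification across frequencies has been studied mainly for linear autoregressions. \citet{An} obtain generic identification when some series are observed at the high frequency. \citet{G15,G17} and \citet{TFS} use independent non-Gaussian shocks, and \citet{Ml} considers an unknown frequency. These results do not apply here: no series is observed at the high frequency, and the shocks of the VARMA representation are dependent. We know of no earlier identification theorem for the aggregated multivariate GARCH.

\section{Framework}
Let $\Sy$ be the space of real symmetric $d\times d$ matrices, of dimension $\bar d=d(d+1)/2$, with $\langle X,Z\rangle=\tr XZ$. Linear maps on $\Sy$ are written as matrices in an orthonormal basis, so that the adjoint is the transpose. The identity map is $I$, the spectral radius is $\rho$, and $X\otimes Z$ is the map $W\mapsto\langle Z,W\rangle X$. A map is \emph{positive} if it preserves positive semidefiniteness. It is \emph{strictly positive} if it sends every nonzero $X\succeq0$ to a positive definite matrix. The strictly positive maps form the interior of the cone of positive maps, and their transposes are strictly positive.

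The unrestricted (VEC) multivariate GARCH(1,1) is
\begin{equation}\label{model}
y_t=H_t^{1/2}\epsilon_t,\qquad H_{t+1}=C+A(x_t)+B(H_t),\qquad x_t=y_ty_t^T,\qquad t\in\mathbb Z .
\end{equation}
By the BEKK model \citep{EK} we mean the case $A(X)=aXa^T$, $B(X)=bXb^T$. We observe only the flow aggregates
\[
Y_k=y_{mk}+y_{mk-1}+\dots+y_{mk-m+1},\qquad k\in\mathbb Z,
\]
for some integer $m\ge1$. The following assumption holds throughout.
\begin{enumerate}
\item[1.] $C\succ0$, the maps $A$ and $B$ are positive, and $\rho(B)<1$. The process $(H_t,y_t)$ is strictly stationary, with $H_t\succ0$. The $\epsilon_t$ are i.i.d.\ with mean zero and variance $I_d$, and $\epsilon_t$ is independent of $(H_s,\epsilon_{s-1})_{s\le t}$.
\end{enumerate}
Put $K=(I-B)^{-1}(C)$, $\Psi_j=B^{j-1}A$ and $\Phi=A+B$. Iterating \eqref{model} gives $H_t\succeq K\succ0$ and
\begin{equation}\label{arch}
H_t-K=\sum_{j=1}^{L}\Psi_j(x_{t-j})+B^L(H_{t-L}-K),\qquad L\ge1 .
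\end{equation}

The identification theorem uses three more assumptions.
\begin{enumerate}
\item[2.] $A$ and $B$ are strictly positive.
\item[3.] Given a scalar random variable $\tau_t$, the innovation $\epsilon_t$ is $N(0,\tau_tI_d)$. For some $\tau_{\min}>0$ we have $\tau_t\ge\tau_{\min}$ and $P(\tau_t=\tau_{\min})>0$.
\item[4.] $B$ is invertible, and the ranges of $A,BA,B^2A,\dots$ span $\Sy$.
\end{enumerate}
Assumption 3 covers Gaussian innovations, finite scale mixtures, and Gaussian innovations with spherical normal jumps arriving at a Poisson rate. Above $\tau_{\min}$ the law of $\tau_t$ is restricted only by $E\tau_t=1$. Assumption 4 holds, for instance, if $A$ and $B$ are invertible.

For estimation we replace Assumptions 2--4 by the following ones.
\begin{enumerate}
\item[5.] $\epsilon_t$ is spherical, and its coordinates have fourth moment $3\kappa$, with $1\le\kappa<\infty$. Moreover $\rho(\Phi)<1$, $E\abs{y_t}^4<\infty$, and $y_t$ is strongly mixing.
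\item[6.] The mixing rate is geometric, and $E\abs{y_t}^{8+\delta}<\infty$ for some $\delta>0$.
\end{enumerate}
See \citet{BFS} for conditions that ensure geometric mixing.

We recall the moment structure under Assumption 5 \citep{H1}. To a map $M$ on $\Sy$ we attach the quartic form $M[u]=\langle uu^T,M(uu^T)\rangle$, $u\in\R^d$. Each quartic form $\mu$ comes from exactly one map $\pol(\mu)$ whose entries are symmetric in all four matrix indices. For $\mu(u)=E(u^Ty_t)^4$ this map is $E[x_t\otimes x_t]$. Let
\[
h=Ex_t=(I-\Phi)^{-1}(C),\quad M_k=\Cov(x_{t+k},x_t),\quad G=\Cov(H_t),\quad\Sigma=\Cov(x_t-H_t).
\]
Since $H_{t+1}-h=\Phi(H_t-h)+A(x_t-H_t)$ and $E[(u^Ty_t)^4\mid H_t]=3\kappa(u^TH_tu)^2$, we have $M_k=\Phi^{k-1}M_1$ for $k\ge1$, and
\begin{equation}\label{moments}
\begin{gathered}
G=\Phi G\Phi^T+A\Sigma A^T,\qquad M_1=\Phi G+A\Sigma,\\
M_0=G+\Sigma=\pol(\mu)-h\otimes h,\qquad \mu=3\kappa\,(G+h\otimes h)[\cdot].
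\end{gathered}
\end{equation}
The matrices
\begin{equation}\label{Gammas}
\Gamma_0=M_0-M_1\Phi^T-\Phi M_1^T+\Phi M_0\Phi^T,\qquad\Gamma_1=M_1-\Phi M_0
\end{equation}
satisfy
\begin{equation}\label{factor}
\Gamma_0=\Sigma+B\Sigma B^T,\qquad\Gamma_1=-B\Sigma,
\end{equation}
so that $\Gamma_1^T+z\Gamma_0+z^2\Gamma_1=(I-zB)\Sigma(zI-B^T)$. The closed form of \citet{SP} uses the palindromic eigenvalue problem
\begin{equation}\label{pep}
(\Gamma_1^T+z\Gamma_0+z^2\Gamma_1)v=0,
\end{equation}
whose eigenvalues come in pairs $(z,1/z)$ when $\Gamma_1$ is invertible. One takes the $\bar d$ eigenpairs $(z_i,v_i)$ with $\abs{z_i}<1$ and recovers $B$ from
\begin{equation}\label{B}
B^Tv_i=z_iv_i,\qquad i=1,\dots,\bar d .
\end{equation}
That estimator inverts $M_1$ and $\Gamma_1$. By \eqref{moments} and \eqref{factor}, their invertibility implies Assumption~4.

Finally, let $X_k=Y_kY_k^T$, $N_k=\Cov(X_k,X_0)$ and $F=\Phi^m$. Write \eqref{Gammas}--\eqref{factor} with $(F,N_0,N_1)$ in place of $(\Phi,M_0,M_1)$, and let $B^{(m)}$ be the solution with spectral radius below one. The \emph{weak GARCH coefficients} of $Y_k$ are $B^{(m)}$, $A^{(m)}=F-B^{(m)}$ and $C^{(m)}=(I-F)(EX_k)$.

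\section{Identification}
We first record two ways in which aggregation does lose the model. All proofs not given in the text are in Appendix~\ref{proofs}.

\begin{proposition}\label{alias}
Let $d\ge2$ and $m\ge2$. Each of the following happens for some pair of Gaussian models that satisfy Assumptions 1--4, have finite fourth moments, and have different $(A,B)$.
\begin{enumerate}
\item[(a)] Their flow aggregates have the same coefficients $(C^{(m)},A^{(m)},B^{(m)})$.
\item[(b)] Their stock aggregates $(y_{mk})_{k\in\mathbb Z}$ have the same law.
\end{enumerate}
\end{proposition}

The law of the flow aggregates has no such ambiguity.

\begin{theorem}\label{main}
Consider two models satisfying Assumptions 1--3, with coefficients $(C,A,B)$ and $(\tilde C,\tilde A,\tilde B)$, aggregated over $m$ and $\tilde m$ periods. Suppose that their flow aggregates $(Y_k)$ and $(\tilde Y_k)$ have the same law. Then $m=\tilde m$. If one of the two models also satisfies Assumption~4, then
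\[
(C,A,B)=(\tilde C,\tilde A,\tilde B),
\]
and the two innovation laws coincide.
\end{theorem}

The proof is in Section~\ref{fourier}. Note that $\rho(A+B)\ge1$ is allowed, and that no eigenvalues are required to be distinct. Taking $\tilde m=1$ shows that, for $m\ge2$, the aggregate of a model satisfying Assumptions 1--3 is never again such a model.

\section{Closed form disaggregation}
In this section Assumptions 1 and 5 hold, $d\ge2$, and $m\le\bar m$ for a known $\bar m$.

\subsection{The candidate models}
Define the polynomials $S_r(z)=\sum_{l=0}^{r-1}z^l$ and $T_r(z)=\sum_{l=1}^{r-1}(r-l)z^{l-1}$. The next lemma puts the aggregation formulas of \citet{DN} and \citet{H2} in a form that is easy to invert.

\begin{lemma}\label{aggr}
Let $\nu(u)=E(u^TY_k)^4$. Then $EX_k=mh$, $N_k=F^{k-1}S_m(\Phi)^2M_1$ for $k\ge1$, and
\[
\nu(u)=m\mu(u)+3m(m-1)(u^Thu)^2+6\,(T_m(\Phi)M_1)[u].
\]
\end{lemma}

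Thus $F=N_2N_1^{-1}$ when $M_1$ is invertible. A \emph{candidate} is a pair $(r,\Phi_*)$ with $1\le r\le\bar m$ and $\Phi_*^r=F$. Its high-frequency moments are forced by Lemma~\ref{aggr}:
\begin{equation}\label{cand}
\begin{gathered}
h_*=EX_k/r,\qquad M_{1*}=S_r(\Phi_*)^{-2}N_1,\qquad M_{0*}=\pol(\mu_*)-h_*\otimes h_*,\\
r\mu_*(u)=\nu(u)-3r(r-1)(u^Th_*u)^2-6\,(T_r(\Phi_*)M_{1*})[u].
\end{gathered}
\end{equation}
From these we obtain $\Gamma_{0*}$ and $\Gamma_{1*}$ by \eqref{Gammas}, then $B_*$ by \eqref{pep}--\eqref{B}, and $\Sigma_*=\Gamma_{0*}+\Gamma_{1*}B_*^T$.

One restriction is still unused. By \eqref{moments}, the true model satisfies
\begin{equation}\label{test}
\Sigma[\cdot]=\Bigl(1-\frac1{3\kappa}\Bigr)\mu .
\end{equation}
Since $\kappa$ is unknown, we define the \emph{defect} of a candidate as $\min_c\norm{\Sigma_*[\cdot]-c\mu_*}$, for a fixed Euclidean norm on quartic forms.

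\subsection{The estimator}
Given $Y_1,\dots,Y_n$, proceed as follows.
\begin{enumerate}
\item Compute the sample versions of $EX_k$, $\nu$, $N_1$ and $N_2$, and set $\hat F=\hat N_2\hat N_1^{-1}$.
\item Diagonalize $\hat F$ and list its real $r$-th roots, for $r=1,\dots,\bar m$.
\item For each root, evaluate \eqref{cand} and \eqref{Gammas} and solve \eqref{pep}. Keep the root if there are $2\bar d$ simple eigenvalues, none on the unit circle, and if the vectors in \eqref{B} are linearly independent. In that case compute $B_*$, $\Sigma_*$ and the defect.
\item Take the candidate with the smallest defect and return
\[
\hat m=r,\qquad\hat B=B_*,\qquad\hat A=\Phi_*-B_*,\qquad\hat C=(I-\Phi_*)(h_*).
\]
\end{enumerate}
If $\hat F$ is undefined, if its eigenvalues are not simple and different from $0$ and $1$, or if no root is kept, return an arbitrary value.

\subsection{Asymptotic properties}
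Fix $m$, $\bar m$ and $\kappa$. We regard \eqref{moments}, Lemma~\ref{aggr} and \eqref{cand} as algebraic formulas in a parameter $\theta=(A,B,h)$, which may be complex. Call $\theta$ \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] The linear system \eqref{moments} has a unique solution, $M_1$ is invertible, and the eigenvalues of $F=\Phi^m$ are simple and different from $0$ and $1$.
\item[(G2)] For every complex candidate, $\Gamma_{1*}$ is invertible and \eqref{pep} has simple eigenvalues. For every choice of one eigenvalue from each pair $(z,1/z)$, the eigenvectors are linearly independent, so that \eqref{B} defines $B_*$ and hence $\Sigma_*$.
\item[(G3)] For every complex candidate other than $(m,\Phi)$ and every such choice, the forms $\Sigma_*[\cdot]$ and $\mu_*$ are linearly independent.
\end{enumerate}

\begin{lemma}\label{generic}
Let $d\ge2$, $m\le\bar m$ and $\kappa\ge1$. Lebesgue almost every real $(A,B,h)$ is good. Almost every real $(a,b,h)$ gives a good BEKK parameter.
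\end{lemma}

\begin{theorem}\label{estimation}
Let $d\ge2$ and $m\le\bar m$. Suppose that Assumptions 1 and 5 hold and that the true parameter is good, as is the case for almost every VEC and almost every BEKK parameter. Then, almost surely, $\hat m=m$ for all large $n$ and $(\hat C,\hat A,\hat B)\to(C,A,B)$. If Assumption~6 also holds, then
\[
\sqrt n\,\bigl((\hat C,\hat A,\hat B)-(C,A,B)\bigr)\stackrel{\mathrm{dist}}{\longrightarrow}N(0,\mathcal J\,\Xi\,\mathcal J^T).
\]
Here $\Xi$ is the asymptotic covariance of the sample moments in Step 1, and $\mathcal J$ is the Jacobian of the closed formula along the true root.
\end{theorem}
\begin{proof}
The process $Y_k$ is mixing, so the sample moments converge almost surely. By (G1) we have $\hat F\to F$, and the finitely many complex $r$-th roots of $\hat F$ are analytic functions of $\hat F$ that converge to those of $F$.

The $m$-th root that tends to $\Phi$ is eventually real, since its conjugate is also a root near $\Phi$. For $(m,\Phi)$ the eigenvalues of \eqref{pep} are those of $B$ and their inverses, and none is unimodular. By (G2) this root is eventually kept. Its output is an analytic function of the sample moments and tends to $(C,A,B)$. Its defect tends to zero by \eqref{test}.

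If another root is kept, Step 3 chooses one eigenvalue from each pair. There are finitely many roots and choices. For each of them the defect has a positive limit, by (G2) and (G3). So Step 4 eventually selects the true root.

A stationary, geometrically strongly mixing sequence with a moment of order above two satisfies the central limit theorem \citep{Ib}. Under Assumption 6 this applies to the polynomials of degree at most four in $(Y_k,Y_{k+1},Y_{k+2})$. The delta method gives the last claim.
\end{proof}

\section{The characteristic function at infinity}\label{fourier}
In this section Assumptions 1--3 hold. Separating the components of a normal mixture by the growth or decay of a transform is a classical device \citep{Te}. Here the mixing variable $H_0$ depends on the whole hidden past. A large Fourier variable attached to $Y_0$ favours small values of $u^TH_0u$. By \eqref{arch}, this selects a single way of splitting each earlier sum $Y_{-k}$ into its $m$ terms, and Laplace's method returns the density of that path.

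We rescale so that $\tau_{\min}=1$. This means multiplying $H_t$, $C$ and $A$ by $\tau_{\min}$ and dividing $\tau_t$ by it; $y_t$ and $B$ do not change. Given $H_t=H$, the density and the characteristic function of $y_t$ are then
\[
(\det H)^{-1/2}g(y^TH^{-1}y)\qquad\text{and}\qquad e^{-u^THu/2}\chi(u^THu),
\]
where
\[
g(s)=(2\pi)^{-d/2}E\bigl[\tau_t^{-d/2}e^{-s/(2\tau_t)}\bigr],\qquad\chi(s)=E\,e^{-(\tau_t-1)s/2}.
\]
On $[0,\infty)$ the function $\chi$ decreases from $1$ to $P(\tau_t=1)>0$. The function $g$ is entire, and it is positive and decreasing on $\R$. Hence $\varphi=-2\log(g/g(0))$ is real analytic, with $\varphi(0)=0$ and $\varphi'(0)>0$.

Put $\beta=\rho(B)$. By the Perron--Frobenius theorem for strictly positive maps of a cone \citep[Chapter~1]{BP}, $\beta>0$ and there are $U,V\succ0$ such that
\begin{equation}\label{PF}
B(V)=\beta V,\qquad B^T(U)=\beta U,\qquad\tr V=1,\qquad\beta^{-j}B^j\to V\otimes U .
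\end{equation}

\begin{lemma}\label{smallball}
Let $\Lambda\succ0$ and $\mathcal Z_\Lambda(R)=E\exp\bigl(-R^2\langle\Lambda,H_0-K\rangle/2\bigr)$. As $R\to\infty$,
\[
\log\mathcal Z_\Lambda(R)=-\frac{d\,(\log R)^2}{\abs{\log\beta}}+O(\log R).
\]
\end{lemma}

Fix $u\in\R^d\setminus\{0\}$ and a number of blocks $n\ge1$. Let $I_k=\{mk,\dots,mk+m-1\}$, so that $Y_{-k}=\sum_{j\in I_k}y_{-j}$, and let $L=mn+m-1$. Define the positive definite matrices
\[
Q_j=\Psi_j^T(uu^T),\qquad\Omega_k=\sum_{j\in I_k}Q_j^{-1},\qquad j,k\ge1 .
\]
For $w=(w_1,\dots,w_n)\in(\R^d)^n$, let $\mathcal A(w)$ be the set of paths $\zeta=(\zeta_1,\dots,\zeta_L)$ with $\sum_{j\in I_k}\zeta_j=w_k$ for $k=1,\dots,n$. The minimum of $\sum_j\zeta_j^TQ_j\zeta_j$ over $\mathcal A(w)$ is
\[
q(w)=\sum_{k=1}^nw_k^T\Omega_k^{-1}w_k ,
\]
and it is attained at
\begin{equation}\label{path}
\zeta^*_j=0\quad(j<m),\qquad\zeta_j^*=Q_j^{-1}\Omega_k^{-1}w_k\quad(j\in I_k,\ 1\le k\le n).
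\end{equation}
Let $H^*_{-j}$ be obtained from \eqref{model} with $H^*_{-L}=K$ and $y_{-j}=\zeta_j^*$, and put
\begin{equation}\label{ell}
\ell(w)=\sum_{j=1}^L\Bigl[\log\det(K^{-1}H^*_{-j})+\varphi\bigl(\zeta_j^{*T}(H^*_{-j})^{-1}\zeta_j^*\bigr)\Bigr].
\end{equation}
This is $-2$ times the high-frequency log-likelihood ratio of the path $\zeta^*$ to the zero path.

\begin{lemma}\label{pin}
The complex measure $E\bigl[e^{\ii Ru^TY_0};\,(Y_{-1},\dots,Y_{-n})\in\cdot\,\bigr]$ has a continuous density $f_R$ for every $R>0$. As $R\to\infty$,
\begin{gather}
\log\abs{f_R(0)}=-\frac{R^2}2u^TKu-\frac{d\,(\log R)^2}{\abs{\log\beta}}+O(\log R),\label{pin1}\\
e^{R^2q(w)/2}\,\frac{f_R(w)}{f_R(0)}\longrightarrow e^{-\ell(w)/2}\qquad\text{for every }w.\label{pin2}
\end{gather}
\end{lemma}

The function $f_R$ depends only on the law of the observations. Equation \eqref{pin1} reveals $\beta$ itself, whereas the growth of $\Omega_k$ reveals $\beta^m$; this will give $m$. It remains to separate the $m$ terms of each $\Omega_k$. For this we use a large shock in the remote past, whose effect shrinks by the factor $\beta$ at every hidden period and so distinguishes the periods from one another.

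\begin{proof}[Proof of Theorem~\ref{main}]
Rescale both models as above, and mark the objects of the second by a tilde.

\emph{Step 1: the aggregation level.} The two models have the same $f_R$, for all $u$, $n$ and $R$. By \eqref{pin1}, $K=\tilde K$ and $\beta=\tilde\beta$. By \eqref{pin2}, $q=\tilde q$, and then $\ell=\tilde\ell$. In particular $\Omega_k=\tilde\Omega_k$ for all $k\ge1$. By \eqref{PF},
\[
P_j:=\beta^jQ_j^{-1}\to P:=\frac{\beta}{u^TVu}\bigl(A^T(U)\bigr)^{-1}\succ0,\qquad\beta^{mk}\Omega_k\to\Bigl(\sum_{i=0}^{m-1}\beta^{-i}\Bigr)P .
\]
Since $0<\beta<1$, it follows that $m=\tilde m$, and then that $P=\tilde P$ for every $u$. So $u^TVu/u^T\tilde Vu$ does not depend on $u$, and $V=\tilde V$ because both have trace one.

\emph{Step 2: a shock in the remote past.} Fix $u$ and $k\ge1$, and let $n>k$. Take $w_n\ne0$, $w_k=\Omega_k\lambda$ with $\lambda\in\R^d$, and all other blocks equal to zero. Then $\zeta_j^*=Q_j^{-1}\lambda$ for $j\in I_k$. This entry adds $\Psi_l(\zeta_j^*\zeta_j^{*T})$ to $H^*_{-j+l}$ for $l\ge1$, and does not affect earlier periods. Hence the quadratic term of \eqref{ell} in $\lambda$ has the matrix
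\begin{equation}\label{hess}
\sum_{j\in I_k}Q_j^{-1}\Bigl[\varphi'(0)(H^\circ_{-j})^{-1}+\sum_{l=1}^{j-1}\Psi_l^T\bigl((H^\circ_{-j+l})^{-1}\bigr)\Bigr]Q_j^{-1},
\end{equation}
where $H^\circ$ denotes $H^*$ at $\lambda=0$. This matrix is the same in both models.

Given $s>0$, choose $w_n$ with $w_n^T\Omega_n^{-1}w_n=s\,u^TVu$. By Step 1 one choice serves both models. Put $Z_n=H^\circ_{-(mn-1)}-K\succ0$. By \eqref{arch},
\[
H^\circ_{-j}-K=B^{mn-1-j}(Z_n)\quad(0\le j<mn),\qquad u^T(H_0^\circ-K)u=s\,u^TVu .
\]
The matrices $Z_n/\langle U,Z_n\rangle$ are bounded. So \eqref{PF} gives first $\beta^{mn-1}\langle U,Z_n\rangle\to s$, and then
\[
H^\circ_{-j}\to K+s\beta^{-j}V\qquad(n\to\infty)
\]
for each fixed $j$. The limit of \eqref{hess} is thus a rational function of $s$ common to both models. We have $(K+sV)^{-1}=\sum_{p\ge0}(-s)^pV_p$ for small $s$, where $V_p=K^{-1}(VK^{-1})^p\succ0$ is also common to both. Comparing the coefficients of $s^p$ yields
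\begin{equation}\label{key}
\sum_{i=0}^{m-1}\beta^{-(p+2)i}\Bigl(P_{mk+i}W_{p,mk+i}P_{mk+i}-\tilde P_{mk+i}\tilde W_{p,mk+i}\tilde P_{mk+i}\Bigr)=0
\end{equation}
for all $p\ge0$ and $k\ge1$, where
\[
W_{p,j}=\varphi'(0)V_p+\sum_{l=1}^{j-1}\beta^{pl}\Psi_l^T(V_p).
\]

\emph{Step 3: the coefficients at large lags.} Since $\Psi_l=O(\beta^l)$, the matrix $W_{p,j}$ has a limit $W_p\succ0$ as $j\to\infty$. Letting $k\to\infty$ in \eqref{key} gives $W_p=\tilde W_p$. Define
\[
\delta_k=\sup_{j\ge mk}\beta^{-j}\|\Psi_j-\tilde\Psi_j\|,
\]
which is finite and nonincreasing in $k$. For $j\in I_k$ and $0\le p<m$,
\[
W_{p,j}-\tilde W_{p,j}=-\sum_{l\ge j}\beta^{pl}(\Psi_l-\tilde\Psi_l)^T(V_p)=O(\beta^{mk}\delta_k).
\]
Put $\Delta_i=P_{mk+i}-\tilde P_{mk+i}$ and $D_p=\sum_{i=0}^{m-1}\beta^{-(p+2)i}\Delta_i$. With $j=mk+i$, the bracket in \eqref{key} equals
\[
\Delta_iW_{p,j}P_j+\tilde P_jW_{p,j}\Delta_i+\tilde P_j(W_{p,j}-\tilde W_{p,j})\tilde P_j .
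\]
Therefore, as $k\to\infty$,
\begin{equation}\label{lyap}
D_pW_pP+PW_pD_p=o(1)\max_i\norm{\Delta_i}+O(\beta^{mk}\delta_k),\qquad p=0,\dots,m-1 .
\end{equation}

The left-hand sides form a linear function of $(\Delta_0,\dots,\Delta_{m-1})$ that does not depend on $k$, and this function is injective. Indeed, $PW_p$ has positive eigenvalues, so the Lyapunov operator $D\mapsto(PW_p)D+D(PW_p)^T$ is invertible. The map $(\Delta_i)\mapsto(D_p)$ is a Vandermonde system with the distinct nodes $\beta^{-i}$. For large $k$ we can thus absorb the $o(1)$ term in \eqref{lyap}, and we get $\max_i\norm{\Delta_i}=O(\beta^{mk}\delta_k)$.

Since $P_j$ and $\tilde P_j$ tend to an invertible matrix, the same bound holds for
\[
P_j^{-1}-\tilde P_j^{-1}=\beta^{-j}(\Psi_j-\tilde\Psi_j)^T(uu^T),\qquad j\in I_k .
\]
Apply this to finitely many $u$ whose matrices $uu^T$ span $\Sy$. We find $c$ and $k_0$ such that
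\[
\max_{j\in I_k}\beta^{-j}\|\Psi_j-\tilde\Psi_j\|\le c\,\beta^{mk}\delta_k\qquad(k\ge k_0).
\]
The right-hand side is nonincreasing in $k$, so $\delta_k\le c\,\beta^{mk}\delta_k$ for $k\ge k_0$. Hence $\delta_k=0$ for large $k$. That is, $\Psi_j=\tilde\Psi_j$ for all $j\ge J$, for some $J$.

\emph{Step 4: the parameters.} Let the first model satisfy Assumption 4. Then the ranges of $\Psi_j$, $j\ge J$, span $B^{J-1}(\Sy)=\Sy$. For these $j$ we have
\[
B\Psi_j=\Psi_{j+1}=\tilde\Psi_{j+1}=\tilde B\Psi_j ,
\]
so $B=\tilde B$. It follows that $A=B^{1-J}\Psi_J=\tilde A$ and $C=(I-B)(K)=\tilde C$.

\emph{Step 5: the innovations.} The paths \eqref{path} and the matrices $H^*_{-j}$ now agree in the two models. Suppose that $(\varphi-\tilde\varphi)(s)=cs^p+O(s^{p+1})$ with $c\ne0$; necessarily $p\ge1$. For fixed $w\neq0$ and $s\downarrow0$,
\[
0=\ell(\sqrt s\,w)-\tilde\ell(\sqrt s\,w)=cs^p\sum_j\bigl(\zeta_j^{*T}K^{-1}\zeta_j^*\bigr)^p+O(s^{p+1}),
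\]
where $\zeta^*\ne0$ is the path of $w$. This is impossible, so $\varphi=\tilde\varphi$ by analyticity. The two innovation densities are then proportional, hence equal.

The rescaled models therefore coincide. Their innovations have variance $I_d/\tau_{\min}$ and $I_d/\tilde\tau_{\min}$, so the scaling factors coincide too, and so do the original models.
\end{proof}

\section{Limitations}
Theorem~\ref{main} concerns identification, and its proof gives no rate of estimation. It does not cover Student innovations, whose mixing law has no smallest scale. Nor does it cover the boundary of the positivity domain, which for $d\ge2$ contains the BEKK model.

Theorem~\ref{estimation} covers both of these, but it needs moments and excludes a null set of parameters. Smaller families, such as the scalar BEKK model, can lie inside that set. The estimator may have to inspect up to $\sum_{r\le\bar m}r^{\bar d}$ roots, so it is meant for small $d$. In finite samples $\hat A$ and $\hat B$ need not be positive maps, as is also the case without aggregation \citep{SP}.

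\appendix
\section{Proofs}\label{proofs}
We use the following expansion twice.

\begin{lemma}\label{small}
Consider a point $(\Phi,M_0,M_1)$, real or complex, with $\rho(\Phi)<1$, $M_0$ symmetric and invertible, and $M_1=0$. Near this point, \eqref{Gammas}--\eqref{factor} have an analytic solution with $\Sigma$ symmetric and
\[
\Sigma=M_0+O(\norm{M_1}^2),\qquad B=\Phi-M_1M_0^{-1}+O(\norm{M_1}^2).
\]
\end{lemma}
\begin{proof}
Put $\Sigma=M_0-G$ and $B=\Phi-(M_1-\Phi G)\Sigma^{-1}$, with $G$ symmetric. The second equation in \eqref{factor} then holds, and the first becomes
\[
G-\Phi G\Phi^T=(M_1-\Phi G)(M_0-G)^{-1}(M_1-\Phi G)^T .
\]
The left side is an invertible linear function of $G$, and the right side is of second order in $(G,M_1)$. The implicit function theorem gives an analytic solution $G=O(\norm{M_1}^2)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{alias}}
\begin{proof}
Let $\Pi(X)=(\tr X)I_d/d$. This map is strictly positive, and so are all nearby maps. In the models below $B(I_d)\preceq I_d/2$ and $A$ is small. In the spectral norm,
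\[
\norm{H_{t+1}}\le\norm C+\bigl(\tfrac12+\norm{A(I_d)}\abs{\epsilon_t}^2\bigr)\norm{H_t}.
\]
So the Feller chain $H_t$, started at any point, has bounded second moments. It therefore has an invariant law with finite second moment. This gives Assumption 1 and $E\abs{y_t}^4<\infty$.

(a) The traceless matrices form a space of dimension $\bar d-1\ge2$. Let $\mathcal O$ rotate a plane in this space by $2\pi/m$ and fix its orthogonal complement in $\Sy$. For small $\delta>0$ put
\[
\Phi=\tfrac12\Pi+\delta(I-\Pi),\qquad\tilde\Phi=\tfrac12\Pi+\delta\,\mathcal O(I-\Pi),\qquad C=\tilde C=\tfrac12I_d .
\]
Then $\Phi\ne\tilde\Phi$, $\Phi^m=\tilde\Phi^m$ and $h=\tilde h=I_d$. So $F$ and $C^{(m)}$ agree, and it suffices to match $A^{(m)}$.

Keep $\Phi$ fixed and let $A$ vary near $0$, with $B=\Phi-A$. By \eqref{moments} and Lemma~\ref{aggr}, the moments are analytic in $A$, with $N_0=2m^2I+O(\norm A)$ and $N_1=2S_m(\Phi)^2A+O(\norm A^2)$. By Lemma~\ref{small},
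\[
A^{(m)}=m^{-2}S_m(\Phi)^2A+O(\norm A^2).
\]
So $A\mapsto A^{(m)}$ is a local diffeomorphism at $0$, and the same is true with $\tilde\Phi$ in place of $\Phi$. For $A=\eta(\Pi+\delta(I-\Pi))$ and small $\eta>0$, the same $A^{(m)}$ is therefore produced by some
\[
\tilde A=S_m(\tilde\Phi)^{-2}S_m(\Phi)^2A+O(\eta^2).
\]
The first term is invertible and equals $\eta(\Pi+O(\delta))$. Choosing first $\delta$ and then $\eta$ small makes $A$, $\tilde A$, $\Phi-A$ and $\tilde\Phi-\tilde A$ strictly positive and invertible.

(b) Take the first model of part (a). Let $O\ne\pm I_d$ be an orthogonal matrix with $O^m=I_d$, and now let $\mathcal O(X)=OXO^T$. This map is not the identity, it fixes $C$, and it commutes with $A$ and $B$. Averaging over its powers, we may take the law of $H_t$ to be invariant under $\mathcal O$. Then $\tilde y_t=O^ty_t$ and $\tilde H_t=\mathcal O^t(H_t)$ form a stationary solution of \eqref{model}, with coefficients $(C,\mathcal OA,\mathcal OB)$ and Gaussian innovations $O^t\epsilon_t$. Assumptions 2--4 are preserved, and $\tilde y_{mk}=y_{mk}$.
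\end{proof}

\subsection*{Proof of Lemma~\ref{aggr}}
\begin{proof}
Changing the sign of one $\epsilon_t$ changes the sign of $y_t$ and nothing else, and it preserves the law of the process. So a product moment of the returns vanishes if some time index occurs an odd number of times. Hence $EX_k=mh$ and, for $k\ge1$,
\[
N_k=\sum_{i,j=1}^mM_{mk+i-j}=\sum_{i,j=1}^m\Phi^{m(k-1)}\Phi^{i-1}\Phi^{m-j}M_1=F^{k-1}S_m(\Phi)^2M_1 .
\]
For the same reason,
\[
\nu(u)=m\mu(u)+6\sum_{l=1}^{m-1}(m-l)\bigl(M_l[u]+(u^Thu)^2\bigr).\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{generic}}
\begin{proof}
Conditions (G1)--(G3) can be written with polynomial equations, negations and quantifiers over $\mathbb C$. By quantifier elimination \citep[Section~3.2]{Ma}, the good set is constructible, that is, a finite Boolean combination of algebraic sets. It is also open in the Euclidean topology, since all the eigenvalues involved are simple. The same two properties hold for its preimage in the space of complex $(a,b,h)$. A constructible set with nonempty interior contains the complement of a proper algebraic set, and the real points of a proper algebraic set have measure zero. So it suffices to find one good BEKK parameter.

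\emph{The base point.} Take $h=I_d$, $A=0$ and $b=\diag(\delta^{2},\delta^4,\dots,\delta^{2^d})$, with $\delta>0$ small. Let $e_\alpha$, for $\alpha=(i,j)$ with $i\le j$, be the standard orthonormal basis of $\Sy$. In this basis $\Phi=B$ is diagonal, with the distinct entries $\delta^{2^i+2^j}$. So every candidate $\Phi_*$ is diagonal. Its entries $\lambda_\alpha$ are nonzero and have distinct moduli. As $\delta\to0$ they tend to zero, and $\lambda_\alpha/\lambda_{11}\to0$ for $\alpha\ne(1,1)$.

At this point \eqref{moments} has a unique solution, with $G=0$ and $M_1=0$. Put $\kappa_*=1+(\kappa-1)r/m\ge1$. Then \eqref{cand} gives $M_{1*}=0$ and
\[
\mu_*(u)=3\kappa_*(m/r)^2\abs u^4,\qquad M:=M_{0*}=(m/r)^2\bigl(2\kappa_*I+(\kappa_*-1)I_d\otimes I_d\bigr).
\]
The matrix $M$ is positive definite and does not depend on $\delta$, and $M[u]$ is a multiple of $\abs u^4$. Moreover $\Gamma_{1*}=-\Phi_*M$ is invertible, and the matrix in \eqref{pep} is $(I-z\Phi_*)M(zI-\Phi_*)$. Its eigenvalues $\lambda_\alpha^{\pm1}$ are simple. A choice in (G2) is described by the set $\mathcal S$ of indices $\alpha$ for which $1/\lambda_\alpha$ is chosen.

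\emph{Nonempty $\mathcal S$.} Let $\mathcal E$ be the matrix with columns $e_\alpha$, and let $D=\diag(\lambda_\alpha)$, both for $\alpha\in\mathcal S$. Let $\Theta$ solve $\Theta-D\Theta D=\mathcal E^TM^{-1}\mathcal E$. As $\delta\to0$ it tends to $\mathcal E^TM^{-1}\mathcal E\succ0$, so it is invertible. Define $\Sigma_{\mathcal S}=M-\mathcal E\Theta^{-1}\mathcal E^T$. By the Woodbury formula,
\[
\Sigma_{\mathcal S}^{-1}=M^{-1}+M^{-1}\mathcal E(D\Theta D)^{-1}\mathcal E^TM^{-1}.
\]
Put $B_{\mathcal S}=\Phi_*M\Sigma_{\mathcal S}^{-1}$. Using $\Phi_*\mathcal E=\mathcal ED$, we obtain
\[
-B_{\mathcal S}\Sigma_{\mathcal S}=\Gamma_{1*},\quad\Sigma_{\mathcal S}+B_{\mathcal S}\Sigma_{\mathcal S}B_{\mathcal S}^T=M+\Phi_*M\Phi_*=\Gamma_{0*},\quad B_{\mathcal S}\mathcal E=\mathcal E\Theta^{-1}D^{-1}\Theta .
\]
Also, the range of $B_{\mathcal S}-\Phi_*$ lies in that of $\mathcal E$. So $B_{\mathcal S}$ has exactly the chosen eigenvalues, and the eigenvectors of $B_{\mathcal S}^T$ solve \eqref{pep}. This proves (G2) for this choice, with $\Sigma_*=\Sigma_{\mathcal S}$.

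For (G3) we show that $\Sigma_{\mathcal S}[u]$ is not a multiple of $\abs u^4$ when $\delta$ is small. This is an open condition, so it is enough to check it in the limit $\delta\to0$, after rescaling if necessary.
\begin{itemize}
\item Suppose that $\mathcal S$ omits some $(i,i)$. The limit of $(\mathcal E\Theta^{-1}\mathcal E^T)[u]$ is a nonzero sum of squares that vanishes at the $i$-th unit vector.
\item Suppose that $\mathcal S$ contains every $(i,i)$ but not every index. Then the range of $\mathcal E$ is invariant under $M$. The limit of $\Sigma_{\mathcal S}[u]$ is a positive multiple of $\sum_{(i,j)\notin\mathcal S}u_i^2u_j^2$.
\item Suppose that $\mathcal S$ contains every index. Then $\Sigma_{\mathcal S}=M\Phi_*M^{-1}\Phi_*M+O(\abs{\lambda_{11}}^4)$. So $\lambda_{11}^{-2}\Sigma_{\mathcal S}$ tends to a positive multiple of $M(e_{11})\otimes M(e_{11})$. Its form is a positive multiple of $\bigl(2\kappa_*u_1^2+(\kappa_*-1)\abs u^2\bigr)^2$.
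\end{itemize}
None of these forms is a multiple of $\abs u^4$, because $d\ge2$. There are finitely many candidates and choices, so one small $\delta$ serves for all.

\emph{Empty $\mathcal S$.} Here $B_*=\Phi_*$ and $\Sigma_*=M$. So (G2) holds, but (G3) fails at the base point. Keep $B$ and $h$ fixed and take $A=\eta A_0$, with $A_0(X)=aXa^T$ and $\eta>0$ small. By \eqref{moments},
\[
G=O(\eta^2),\qquad\mu(u)=3\kappa\abs u^4+O(\eta^2),\qquad M_1=\eta A_0M_0+O(\eta^2).
\]
Here and below, the coefficients of the expansions are evaluated at $\eta=0$. From $(1-z)T_r(z)=r-S_r(z)$ and $(1-z)S_r(z)=1-z^r$ we get
\[
T_r(\Phi_*)S_r(\Phi_*)^{-2}=\bigl(r(I-\Phi_*)-(I-F)\bigr)(I-F)^{-2}.
\]
Substituting this and Lemma~\ref{aggr} into \eqref{cand} gives
\[
\mu_*(u)=3\kappa_*(m/r)^2\abs u^4+\frac{6\eta}r(\mathcal LA_0M_0)[u]+O(\eta^2),
\]
where $\mathcal L=\bigl(m(I-\Phi)-r(I-\Phi_*)\bigr)(I-\Phi)^{-2}$. For a false candidate $\mathcal L\ne0$. This is clear if $r=m$. If $r\ne m$, it holds because $\Phi$ and $\Phi_*$ are small.

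The solution in Lemma~\ref{small} has $B_*$ near $\Phi_*$, so it is the one that belongs to $\mathcal S=\emptyset$. Hence $\Sigma_*=M_{0*}+O(\eta^2)$, and
\[
\mu_*(u)-\Sigma_*[u]=(m/r)^2\abs u^4+O(\eta^2).
\]
The expansions of $\mu_*$ and $\mu_*-\Sigma_*[\cdot]$ give (G3) for small $\eta>0$, provided that $(\mathcal LA_0M_0)[u]$ is not a multiple of $\abs u^4$.

The linear maps $A_0$ that violate this proviso form a proper subspace. Indeed, fix $Z_1$ with $\mathcal L(Z_1)\ne0$ and take $A_0M_0=Z_1\otimes Z_2$. As $Z_2$ varies, the forms $(u^T\mathcal L(Z_1)u)(u^TZ_2u)$ span a space of dimension $\bar d>1$. The maps $X\mapsto aXa^T$ span all linear maps on $\Sy$, as one sees from matrices $a$ of rank one. So each false candidate excludes only a proper algebraic set of matrices $a$. Choose an invertible $a$ outside these sets.

For small $\eta>0$ the matrix $M_1$ is invertible, and all the conditions checked at the base point persist by continuity. Thus $(\sqrt\eta\,a,b,I_d)$ is a good BEKK parameter.
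\end{proof}

\subsection*{Proof of Lemma~\ref{smallball}}
\begin{proof}
The matrix $\Lambda$ lies between two positive multiples of $U$. So there are $c_1,c_2>0$ with
\[
c_1\beta^jI_d\preceq\Psi_j^T(\Lambda)\preceq c_2\beta^jI_d\qquad(j\ge1).
\]
Let $J=\lfloor2\log R/\abs{\log\beta}\rfloor$ and $r_j=(R^2\beta^j)^{-1/2}$. Then $r_j\le1$ for $j\le J$, $R^2\beta^J\le1/\beta$, and
\[
\log\prod_{j=1}^Jr_j^d=-\frac{d\,(\log R)^2}{\abs{\log\beta}}+O(\log R).
\]
It suffices to show that $\mathcal Z_\Lambda(R)$ equals this product up to a factor $e^{O(J)}$.

By \eqref{arch}, $R^2\langle\Lambda,H_0-K\rangle\ge c_1\sum_{j\le J}\abs{y_{-j}}^2/r_j^2$. The conditional density of each $y_t$ given the past is at most $g(0)(\det K)^{-1/2}$. Integrating out $y_{-1},\dots,y_{-J}$ in turn gives the upper bound.

For the lower bound, choose $\sigma$ so large that $P(H_t\preceq\sigma V)\ge1/2$ and $C+A(I_d)+\beta\sigma V\preceq\sigma V$. Consider the event that $H_{-J}\preceq\sigma V$ and $\abs{y_{-j}}\le r_j$ for $j=1,\dots,J$. Along this event $K\preceq H_{-j}\preceq\sigma V$ at every step, so the conditional densities are bounded below on the unit ball. Its probability is therefore at least $e^{-O(J)}\prod_jr_j^d$. On the event, \eqref{arch} gives
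\[
R^2\langle\Lambda,H_0-K\rangle\le c_2J+R^2\beta^J\sigma\langle\Lambda,V\rangle=O(J).\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{pin}}
\begin{proof}
For $H\succeq K$ and a path $\zeta$, let $H_{-j}(\zeta,H)$ be given by \eqref{model} with $H_{-L}=H$ and $y_{-j}=\zeta_j$. The conditional density of the path is
\[
\pi(\zeta\mid H)=\prod_{j=1}^L\det H_{-j}(\zeta,H)^{-1/2}\;g\bigl(\zeta_j^TH_{-j}(\zeta,H)^{-1}\zeta_j\bigr).
\]
It is positive and continuous in $(\zeta,H)$. It is bounded, because $H_{-j}(\zeta,H)\succeq K$. Put $\Lambda=(B^T)^L(uu^T)\succ0$. By \eqref{arch},
\[
\omega(\zeta,H):=u^TH_0(\zeta,H)u=u^TKu+\sum_{j=1}^L\zeta_j^TQ_j\zeta_j+\langle\Lambda,H-K\rangle .
\]
Integrating out $y_0$, we find that the measure has the density
\[
f_R(w)=E\int_{\mathcal A(w)}\exp\Bigl(-\frac{R^2}2\omega(\zeta,H_{-L})+\ii Ru^T\sum_{j<m}\zeta_j\Bigr)\chi\bigl(R^2\omega(\zeta,H_{-L})\bigr)\,\pi(\zeta\mid H_{-L})\,d\zeta .
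\]
Here $d\zeta$ is Lebesgue measure in the $\zeta_j$ with $j$ not a multiple of $m$; for $m=1$ it is a unit point mass.

Substitute $\zeta=\zeta^*+\xi/R$, with $\xi\in\mathcal A(0)$. The vector $Q_j\zeta_j^*$ is constant on each $I_k$ and is zero for $j<m$, so the cross terms in the quadratic form vanish. We obtain
\begin{equation}\label{laplace}
f_R(w)=R^{-d(L-n)}e^{-R^2(u^TKu+q(w))/2}\,E\bigl[e^{-R^2\langle\Lambda,H_{-L}-K\rangle/2}\,\mathcal I_R(w,H_{-L})\bigr],
\end{equation}
where
\begin{gather*}
\mathcal I_R(w,H)=\int_{\mathcal A(0)}\gamma(\xi)\,\chi\bigl(R^2\omega(\zeta^*+\xi/R,H)\bigr)\,\pi(\zeta^*+\xi/R\mid H)\,d\xi,\\
\gamma(\xi)=\exp\Bigl(-\frac12\sum_{j=1}^L\xi_j^TQ_j\xi_j+\ii u^T\sum_{j<m}\xi_j\Bigr).
\end{gather*}
The function $\gamma$ is integrable and does not depend on $R$, $w$ or $H$. Its integral is positive, being a Fourier transform of a centred Gaussian. By dominated convergence, $\mathcal I_R$ is uniformly bounded and $f_R$ is continuous. Since $\omega\ge u^TKu>0$, we also have
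\[
\mathcal I_R(w,H)\to c_0\,\pi(\zeta^*\mid K),\qquad c_0=P(\tau_t=1)\int_{\mathcal A(0)}\gamma(\xi)\,d\xi>0,
\]
as $R\to\infty$ and $H\to K$ jointly.

We have $\Lambda\succ0$ and $H_{-L}\succeq K$. So for each $\varepsilon>0$, the event $\norm{H_{-L}-K}>\varepsilon$ contributes $O(e^{-cR^2})$ to the expectation in \eqref{laplace}, and to $\mathcal Z_\Lambda(R)$, for some $c>0$. By Lemma~\ref{smallball} this is $o(\mathcal Z_\Lambda(R))$. The expectation in \eqref{laplace} therefore equals
\[
\mathcal Z_\Lambda(R)\bigl(c_0\,\pi(\zeta^*\mid K)+o(1)\bigr).
\]
Taking $w=0$ and applying Lemma~\ref{smallball} gives \eqref{pin1}. Taking the ratio gives \eqref{pin2}, since $\pi(\zeta^*\mid K)/\pi(0\mid K)=e^{-\ell(w)/2}$.
\end{proof}

\end{document}
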